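# The approximation threshold of monotone submodular maximization for every class of matroids

Claude

*Autonomous unpublished manuscript*

## Abstract

A non-negative monotone submodular function given by a value oracle can be maximized over a matroid within a factor of $1-1/e$, and this is optimal in the worst case. For contention resolution schemes, which carry out the rounding step, several classes of matroids are known on which $1-1/e$ can be improved. We answer the corresponding question for the maximization problem itself, for all classes of matroids at once.

Let $\alpha(p)=1-(1-p)^{1/p}$ for $p\le 1/2$, and let $\alpha(p)=1-(1-p)/(\sqrt p+\sqrt{1-p})^2$ for $p\ge 1/2$. For a loopless matroid with rank function $r$, let $\beta_p$ be the number of independent subsets of the smallest minimizer of $r(S)-p|S|$. We give a randomized algorithm with ratio $\alpha(p)-\varepsilon$ whose running time is $\beta_p$ times a polynomial. We also prove that on every such matroid, ratio $\alpha(p)+\varepsilon$ requires at least $\frac\varepsilon2\beta_p^{\delta}-1$ value queries, where $\delta>0$ depends only on $\varepsilon$.

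This determines the polynomial-time approximation threshold of every class of matroids in the value oracle model. The threshold is $\alpha(p)$ for a cardinality constraint $k=pn$, which closes the gap left by Filmus, Schwartz and Smal whenever $1/p$ is not an integer. It is $1-(1+\sqrt{g-1})^{-2}$ for matroids with pairwise disjoint circuits and girth at least $g$.

## 1 Introduction

### 1.1 Constrained submodular maximization

Let $\mathcal M=(N,\mathcal I)$ be a matroid on $n\geq 1$ elements with rank function $r$. Loops belong to no feasible set, so we assume throughout that there are none. By an *objective* we mean a non-negative monotone submodular function $f:2^N\to\mathbb R_{\ge0}$. We study the problem
$$\mathrm{OPT}:=\max_{S\in\mathcal I}f(S).$$
The objective is accessed through a value oracle and the matroid through an independence oracle.

**Definition 1.1.** A randomized algorithm has *ratio* $c$ on $\mathcal M$ if, for every objective, it returns an independent set of expected value at least $c\cdot\mathrm{OPT}$. We write $Q(\mathcal M,c)$ for the least worst-case number of value queries of such an algorithm.

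The algorithm in the definition of $Q(\mathcal M,c)$ may be designed for $\mathcal M$ alone and may use unlimited computation. Our aim is to read this quantity off the structure of $\mathcal M$.

### 1.2 Relaxation and rounding

We write $y(S)=\sum_{i\in S}y_i$. The matroid polytope is
$$P_{\mathcal I}=\{y\in\mathbb R^N_{\ge0}: y(S)\le r(S)\ \ \forall S\subseteq N\},$$
and its face $y(N)=r(N)$ is the *base polytope*. The multilinear extension of $f$ is $F(y)=\mathbb E[f(R(y))]$, where $R(y)$ contains each $i$ independently with probability $y_i$.

The usual approach is to find a point of the polytope where $F$ is large and then to round it. A $c$-balanced *contention resolution scheme* (CR scheme) deletes elements from $R(y)$ until the set is feasible, and keeps each sampled element with probability at least $c$. It is *monotone* if enlarging the sampled set never raises the chance that a given element is kept. Monotone schemes for different constraints can be combined [6]. For a single matroid there is also a lossless rounding, which we use both in the algorithm and in the lower bound.

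**Theorem 1.1** ([4], [5]). *Given $y\in P_{\mathcal I}$, one can sample in polynomial time an independent set $O$ with the following properties:*

- *$\mathbb P[i\in O]=y_i$ for all $i\in N$;*
- *$\mathbb P[T\subseteq O]\le\prod_{i\in T}y_i$ for all $T\subseteq N$;*
- *$\mathbb E[f(O)]\ge F(y)$ for every objective $f$.*

*Remark.* If $y$ lies in the base polytope, then $\mathbb E|O|=r(N)$, so $O$ is always a base. Moreover, for any numbers $\theta_i\ge1$, expanding $\prod_{i\in S}(1+(\theta_i-1)\mathbf 1_{\{i\in O\}})$ gives
$$\mathbb E\Big[\prod_{i\in S\cap O}\theta_i\Big]\le\prod_{i\in S}\big(1+(\theta_i-1)y_i\big).\tag{1.1}$$
The right-hand side is the value for independent coordinates. The proof of Hoeffding's inequality therefore applies, and for $S\neq\emptyset$ and $a>0$,
$$\mathbb P\big[|S\cap O|\ge y(S)+a\big]\le e^{-2a^2/|S|}.\tag{1.2}$$

### 1.3 Matroids, density and cores

**Definition 1.2.** The *density* of $\mathcal M$ is $\min_{S\ne\emptyset}r(S)/|S|$. Equivalently, it is the largest $p$ such that $p\mathbf 1\in P_{\mathcal I}$.

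The density alone does not determine the difficulty of the problem, because the set attaining the minimum may be small enough for exhaustive search. The next definition takes this into account.

**Definition 1.3.** For $p>0$, the *$p$-core* $Z_p$ is the inclusion-wise smallest minimizer of the submodular function $S\mapsto r(S)-p|S|$. We write $\beta_p(\mathcal M)$ for the number of independent subsets of $Z_p$.

The cores are the sets of the classical principal partition (see [9]). They grow with $p$, and $Z_p$ is empty exactly when the density is at least $p$.

**Example 1.1** (Uniform and partition matroids). Take blocks $D_j$ with capacities $1\le d_j\le|D_j|$. The density is $\min_j d_j/|D_j|$, and $Z_p$ is the union of the blocks with $d_j/|D_j|<p$. In particular, the uniform matroid $U_n^k$ has density $k/n$.

**Example 1.2** (Pairwise disjoint circuits). If the shortest circuit has length $g$, then the density is $1-1/g$. For $p<1$, the core $Z_p$ is the union of the circuits $C$ with $1-1/|C|<p$.

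### 1.4 An introductory example

Consider the graphic matroid of $m$ disjoint copies of $K_3$. Its density is $2/3$, and its optimal balancedness is $23/27\approx0.852$ [20]. The best ratio previously known for it is $1-3^{-3/2}\approx0.808$ [7]. We will show that the threshold, as $m$ grows, is $2\sqrt2-2\approx0.828$.

Here is an informal explanation of this number. In each triangle, give one edge the additive value $1$. Let the other two edges cover a common item of weight $W=1+\sqrt2$. The optimum earns $1+W$ per triangle.

Suppose that the objective is disguised so that an algorithm can do no better than to take the two covering edges independently, with a common probability $u$. The rank constraint then leaves mass at most $2-2u$ for the first edge. The algorithm earns at most
$$\max_u\ \big(W(2u-u^2)+2-2u\big)=W+1/W=2\sqrt2,$$
and $2\sqrt2/(1+W)=2\sqrt2-2$. Section 2 makes the disguise precise and gives a matching algorithm.

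Now add $k\le m$ further components, each consisting of $m$ parallel edges. The density drops to $1/m$. For $1/m<p\le2/3$, the core consists of the new edges and $\beta_p=(m+1)^k$. Our main theorem shows that the polynomial-time threshold stays at $2\sqrt2-2$ if $k$ is bounded. It falls to $1-1/e$ if $k$ tends to infinity, however slowly.

### 1.5 Known results and our contributions

Ratio $1-1/e$ is achievable on every matroid [4], and no larger constant is achievable with polynomially many queries [15]. The same constant is the optimal balancedness of CR schemes for general matroids [6].

Our starting point is the thesis [20] (see also [12]), which asks on which classes of matroids this constant can be improved. It finds the optimal balancedness for uniform matroids, partition matroids and matroids with pairwise disjoint circuits. Bounds in terms of rank and girth followed in [11]. These results concern rounding, and they do not determine the best ratio for the maximization problem on those classes.

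For that problem, Feldman, Naor and Schwartz [7] obtain ratio $1-(1-p)^{1/p}$ at density $p$, up to a vanishing error. When $1/p$ is an integer, this is known to be optimal for certain partition and uniform matroids [13], [19].

The closest earlier work is by Filmus, Schwartz and Smal [8], who study $U_n^k$ with $k=pn$. For rational $p$ they prove hardness at an explicit ratio $\rho(p)$, which exceeds $1-(1-p)^{1/p}$ whenever $1/p$ is not an integer. For all such $p$, the threshold was thus undetermined even for a cardinality constraint.

Our results are stated in terms of the function
$$\alpha(p):=\begin{cases}1-(1-p)^{1/p}&\text{if }0<p\le\frac12,\\[4pt] 1-\dfrac{1-p}{(\sqrt p+\sqrt{1-p})^2}&\text{if }\frac12\le p\le1,\end{cases}\qquad\quad\alpha(0):=1-\frac1e.$$
It is continuous and strictly increasing on $[0,1]$, and it satisfies $\alpha(p)\ge p$.

**Theorem 1.2** (Main theorem). *For every $\varepsilon\in(0,1)$ there is $\delta>0$ such that the following holds for every loopless matroid $\mathcal M$ and every $p\in(0,1)$.*

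1. *If $p$ is rational, Algorithm 3.1 has ratio $\alpha(p)-\varepsilon$ on $\mathcal M$. Its running time is $\beta_p(\mathcal M)$ times a polynomial in $n$, $1/\varepsilon$ and the encoding length of $p$.*
2. *If $\alpha(p)+\varepsilon\le1$, then*
$$Q(\mathcal M,\alpha(p)+\varepsilon)\ \ge\ \frac\varepsilon2\,\beta_p(\mathcal M)^{\delta}-1.$$

In words, the cost of reaching ratio $\alpha(p)$ on a given matroid is the cost of searching its $p$-core, up to a polynomial and an arbitrarily small change in the ratio.

For a non-empty class $\mathcal C$ of loopless matroids, let $p^*(\mathcal C)$ be the supremum of those $p\in(0,1)$ for which $\beta_p(\mathcal M)$ is bounded by a polynomial in $n$ on $\mathcal C$. If there is no such $p$, let $p^*(\mathcal C)=0$.

**Theorem 1.3.** *For every such class $\mathcal C$ and every fixed $\varepsilon>0$, ratio $\alpha(p^*(\mathcal C))-\varepsilon$ is achievable on $\mathcal C$ in randomized polynomial time. Ratio $\alpha(p^*(\mathcal C))+\varepsilon$ is not achievable with polynomially many value queries. In particular, $1-1/e$ can be improved by a constant on $\mathcal C$ if and only if $p^*(\mathcal C)>0$.*

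No closure or symmetry property of $\mathcal C$ is assumed. For a cardinality constraint, the gap in [8] closes from opposite sides in the two regimes. Below $p=1/2$ the known algorithm is optimal and we improve the lower bound. Above $p=1/2$ one has $\rho(p)=\alpha(p)$, and we improve the algorithm.

Several ingredients come from earlier work.

- For $p\le1/2$ we use the algorithm of [7].
- For $p>1/2$ we build on double greedy [2] and on its continuous version for non-monotone objectives under a cardinality constraint [3]. The weights in our potential are those of the unbalanced analysis in [14], [17], [1]. Averaging a solution with $p\mathbf 1$ appears in the coverage algorithm of [8], and coordinate-wise zero-sum games appear in [16]. Here a single game over the whole polytope chooses each step.
- The lower bounds use the hidden-set method of [15], [13], [19], and the instance for $p>1/2$ adapts that of [8]. We add a hard function for non-integer $1/p$ and a way of placing hard instances inside an arbitrary matroid.

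## 2 An optimal algorithm for matroids of given density

### 2.1 The algorithm

In Sections 2.1–2.3, $P$ is the intersection of the polytopes of $\ell$ matroids on $N$, each of density at least $p$. We let $O$ be an optimal common independent set and put $\mathrm{OPT}=f(O)$. The main case is $\ell=1$. The polytope $P$ is down-closed and contains $p\mathbf 1$.

**Theorem 2.1.** *Let $p\in(0,1)$ be rational and let $\varepsilon\in(0,1)$. One can compute a random point $y\in P$ with $\mathbb E[F(y)]\ge(\alpha(p)-\varepsilon)\mathrm{OPT}$, in time polynomial in $n$, $\ell$, $1/\varepsilon$ and the encoding length of $p$.*

We fix the parameters
$$\Delta:=1/\lceil16n^2/\varepsilon\rceil,\qquad\xi:=\varepsilon/(16n),\qquad D:=\max_if(\{i\})\le\mathrm{OPT}.$$
Every first derivative of $F$ lies in $[0,D]$, and every second derivative lies in $[-D,0]$. Hence, for $y,y'\in[0,1]^N$ with $\|y'-y\|_\infty\le\Delta$,
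$$F(y')\ge F(y)+\nabla F(y)\cdot(y'-y)-n^2\Delta^2D.\tag{2.1}$$

The algorithms estimate partial derivatives by sampling marginal values, which lie in $[0,D]$. By Hoeffding's inequality, polynomially many samples ensure that, with probability at least $1-\varepsilon/2$, all estimates have error at most $\xi D$. We then call the run *accurate*.

Suppose first that $p>1/2$. Let $\lambda$ be the largest multiple of $\Delta$ not exceeding $\sqrt p/(\sqrt p+\sqrt{1-p})$, and let $\mu:=1-\lambda$. Then
$$\lambda^2\le p(\lambda^2+\mu^2),\qquad1-\mu^2\ge\alpha(p)-2\Delta.\tag{2.2}$$
For $a,b\in\mathbb R^N$ and $v,u\in P$, define
$$\Lambda_{a,b}(v,u):=\sum_{i\in N}\Big(a_i\big[\mu^2v_i-2\lambda\mu\,u_i(1-v_i)\big]+b_i\big[2\lambda\mu(1-u_i)v_i-\lambda^2(1-v_i)\big]\Big).\tag{2.3}$$
This function is affine in $v$ for fixed $u$, and affine in $u$ for fixed $v$.

> **Algorithm 2.1** (for $p>1/2$). Start with $y=\mathbf 0$ and $z=\mathbf 1$. Repeat the following $1/\Delta$ times, and then return $y$.
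>
> - Compute estimates $\tilde a$ of $\nabla F(y)$ and $\tilde b$ of $\nabla F(z)$.
> - Find $v\in P$ maximizing $\min_{u\in P}\Lambda_{\tilde a,\tilde b}(v,u)$.
> - Set $y\leftarrow y+\Delta v$ and $z\leftarrow z-\Delta(\mathbf 1-v)$.

The second step is a linear program: maximize $\tau$ subject to $v\in P$ and $\Lambda_{\tilde a,\tilde b}(v,u)\ge\tau$ for every vertex $u$ of $P$. Its separation problem reduces to separation and linear optimization over $P$. The ellipsoid method therefore solves it in polynomial time [10].

For $p\le1/2$, choose an integer $L$ with $(1-p)^{1/p}\le(1-\Delta)^L\le(1-p)^{1/p}+2\Delta$.

> **Algorithm 2.2** (for $p\le1/2$; measured continuous greedy [7]). Start with $y=\mathbf 0$. Repeat the following $L$ times, and then return $y$.
>
> - Compute an estimate $\tilde a$ of $\nabla F(y)$.
> - Find $v\in P$ maximizing $\sum_i\tilde a_i(1-y_i)v_i$.
> - Set $y_i\leftarrow y_i+\Delta(1-y_i)v_i$ for all $i$.

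### 2.2 Choosing the direction

In Algorithm 2.1, the vector $u$ stands for the unknown optimum. The quantity $\Lambda$ will be a lower bound on the rate of change of a potential. The following lemma says that one feasible direction is safe against all possible optima.

**Lemma 2.1.** *If $a\ge b$ coordinate-wise, then there is $v\in P$ such that $\Lambda_{a,b}(v,u)\ge0$ for every $u\in P$.*

*Proof.* By the minimax theorem, it suffices to find for each $u\in P$ some $v\in P$ with $\Lambda_{a,b}(v,u)\ge0$. We take
$$v:=\lambda^2\mathbf 1+2\lambda\mu\,u.$$
By (2.2), $v\le(\lambda^2+\mu^2)\,p\mathbf 1+2\lambda\mu\,u$. The right-hand side is a convex combination of two points of $P$, so $v\in P$.

The two square brackets in (2.3) add up to $v_i-\lambda^2-2\lambda\mu u_i=0$. Since $1-v_i=\mu^2+2\lambda\mu(1-u_i)$, the first bracket equals
$$\mu^2(\lambda^2+2\lambda\mu u_i)-2\lambda\mu u_i\big(\mu^2+2\lambda\mu(1-u_i)\big)=\lambda^2\mu^2(1-2u_i)^2.$$
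Therefore
$$\Lambda_{a,b}(v,u)=\lambda^2\mu^2\sum_{i\in N}(a_i-b_i)(1-2u_i)^2\ge0.\qquad\square$$

### 2.3 Proof of Theorem 2.1

We show that the output always lies in $P$, and that every accurate run satisfies
$$F(y)\ge\big(\alpha(p)-4n\xi-4n^2\Delta\big)\mathrm{OPT}.\tag{2.4}$$
Since $4n\xi+4n^2\Delta\le\varepsilon/2$ and $F\ge0$, this implies the theorem.

**Case 1: $p>1/2$.** After $t$ steps we have $z-y=(1-t\Delta)\mathbf 1$. Thus $\mathbf 0\le y\le z\le\mathbf 1$ throughout, and $y=z$ at the end. The output is the average of the chosen directions, so it lies in $P$.

Let $o$ be the vector that agrees with $z$ on $O$ and with $y$ outside $O$. Consider the potential
$$\Phi:=\mu^2F(y)+\lambda^2F(z)+2\lambda\mu F(o).$$
Its three weights add up to one, so at the end $\Phi=F(y)$. At the start, monotonicity and non-negativity give
$$\Phi=\mu^2f(\emptyset)+\lambda^2f(N)+2\lambda\mu f(O)\ge(1-\mu^2)\mathrm{OPT}.$$

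Consider one step, and put $a=\nabla F(y)$, $b=\nabla F(z)$ and $u=\mathbf 1_O$. The point $o$ moves by $\Delta(v-u)$. Since $y\le o\le z$, submodularity gives $b\le\nabla F(o)\le a$. Checking $u_i=0$ and $u_i=1$ separately, we obtain
$$\partial_iF(o)\,(v_i-u_i)\ge b_i(1-u_i)v_i-a_iu_i(1-v_i).$$
By (2.1) and (2.3), the change in $\Phi$ is therefore at least $\Delta\,\Lambda_{a,b}(v,\mathbf 1_O)-n^2\Delta^2D$.

The brackets in (2.3) lie in $[-1,1]$. In an accurate run, $\Lambda_{a,b}$ and $\Lambda_{\tilde a,\tilde b}$ thus differ by at most $2n\xi D$ on $P\times P$. Lemma 2.1 and the choice of $v$ now give $\Lambda_{a,b}(v,\mathbf 1_O)\ge-4n\xi D$. Over all $1/\Delta$ steps, the potential drops by at most $(4n\xi+n^2\Delta)D$. Together with (2.2), this proves (2.4).

**Case 2: $p\le1/2$.** We include the argument for completeness. Let $\bar v\in P$ be the average of the $L$ chosen directions. Each step multiplies $1-y_i$ by $1-\Delta v_i\ge(1-\Delta)^{v_i}$. The output therefore satisfies
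$$y_i\le1-(1-p)^{\bar v_i/p}\le p+\theta(\bar v_i-p),\qquad\theta:=-\frac{(1-p)\ln(1-p)}p\in[0,1].$$
The second inequality bounds a concave function by its tangent at $p$. Hence $y\le(1-\theta)p\mathbf 1+\theta\bar v$, and $y\in P$.

By submodularity and monotonicity,
$$\sum_{i\in O}(1-y_i)\,\partial_iF(y)\ge F(y\vee\mathbf 1_O)-F(y)\ge\mathrm{OPT}-F(y).$$
By (2.1), a step from $y$ to $y'$ in an accurate run thus satisfies
$$\mathrm{OPT}-F(y')\le(1-\Delta)\big(\mathrm{OPT}-F(y)\big)+\Delta(2n\xi+n^2\Delta)D.$$
We have $L\Delta\le-\ln(1-p)/p<2$ and $1-(1-\Delta)^L\ge\alpha(p)-2\Delta$. Iterating $L$ times gives (2.4). $\square$

### 2.4 Optimality

We now prove a matching lower bound for matroids whose base polytope contains a nearly constant vector. All our lower bounds have the following form.

**Definition 2.1.** A matroid is *$(c,\varphi)$-hard* if there are a number $V>0$, a fixed objective $f_0$ and a random objective $f$ such that:

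- $\max_{S\in\mathcal I}f(S)\ge V$ always;
- $f_0(S)\le cV$ for every $S\in\mathcal I$;
- $\mathbb P[f(S)\ne f_0(S)]\le\varphi$ for every $S\subseteq N$.

**Lemma 2.2.** *On a $(c,\varphi)$-hard matroid, an algorithm making at most $Q$ value queries has ratio at most $c+(Q+1)\varphi$.*

*Proof.* Fix the random bits of the algorithm and run it on $f_0$. With probability at least $1-(Q+1)\varphi$, the objective $f$ agrees with $f_0$ on all queries of this run and on its output. In that event the run on $f$ is identical, and it returns at most a fraction $c$ of the optimum of $f$. Otherwise it returns at most the optimum. Averaging over $f$ and the random bits gives the claim. $\square$

**Theorem 2.2.** *For all $\eta,q_*\in(0,1/4]$ there are $\gamma,\delta_0\in(0,1)$ with the following property. Let $\emptyset\neq X\subseteq N$, and let $\mathcal M'$ be a matroid on $X$ whose independent sets are independent in $\mathcal M$. Write its rank as $m=q|X|$, and suppose that:*

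- *$q_*\le q\le1-q_*$;*
- *the base polytope of $\mathcal M'$ contains a point $x$ with $|x_i-q|\le\gamma$ for all $i\in X$;*
- *the rank of $X$ in $\mathcal M$ satisfies $r(X)\le m+\gamma|X|$.*

*Then $\mathcal M$ is $\big(\alpha(q)+8\eta,\ e^{-\delta_0|X|}\big)$-hard.*

The case $\mathcal M'=\mathcal M$ already covers uniform matroids and direct sums of circuits of equal length. The extra freedom is needed in Section 3.

The hard objectives are built from the function $1-(1-s)(1-t)^{d-1}$. It has diminishing returns for every real $d\ge2$, whether or not $d$ is an integer. The next lemma modifies it so that near the diagonal it depends only on a weighted average of $s$ and $t$.

**Lemma 2.3.** *Let $d\ge2$ be real and let $\eta\in(0,1/4]$. There is a continuously differentiable function $G:[0,1]^2\to\mathbb R_{\ge0}$ such that:*

1. *both partial derivatives are non-negative and non-increasing in each variable;*
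2. *$G(1,0)\ge1-2\eta$;*
3. *if $s-t\le\eta^2$, then $G(s,t)=1-\big(1-(1-\eta)u\big)^d$, where $u=(s+(d-1)t)/d$.*

*Proof.* Put $\sigma=1-(1-\eta)s$ and $\tau=1-(1-\eta)t$, so that $\sigma,\tau\in[\eta,1]$. Let $U=(\sigma+(d-1)\tau)/d$ and $\kappa=1-\eta/d$. We define $G:=1-K$, where
$$K(\sigma,\tau):=\begin{cases}U^d&\text{if }\sigma\ge(1-\eta)\tau,\\ (\kappa\tau)^{d-1}\big(\sigma+(1-\tfrac1d)\eta\tau\big)&\text{if }\sigma\le(1-\eta)\tau.\end{cases}$$
In the two regions, the gradient of $K$ is respectively
$$\Big(U^{d-1},\ (d-1)U^{d-1}\Big)\qquad\text{and}\qquad\Big((\kappa\tau)^{d-1},\ (d-1)\kappa^{d-1}\tau^{d-2}(\sigma+\eta\tau)\Big).$$
On the line $\sigma=(1-\eta)\tau$ we have $U=\kappa\tau$, so the two values agree there and so do the two gradients.

Since $d\ge2$, all four gradient entries are non-negative and non-decreasing in $\sigma$ and $\tau$. An axis-parallel segment crosses the dividing line at most once, so this monotonicity holds on the whole square. This proves (1). As $G(0,0)=0$, it also shows that $G\ge0$.

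The point $(s,t)=(1,0)$ corresponds to $(\sigma,\tau)=(\eta,1)$, which lies in the second region. There $K\le2\eta$, which proves (2).

If $s-t\le\eta^2$, then $\tau-\sigma\le\eta^2\le\eta\tau$. We are then in the first region, and $U=1-(1-\eta)u$. This proves (3). $\square$

For sets $\emptyset\ne O\subset Y\subseteq N$ with $|Y|=d|O|$, define
$$G_{Y,O}(S):=G\Big(\frac{|S\cap O|}{|O|},\frac{|S\cap(Y\setminus O)|}{|Y\setminus O|}\Big),\qquad G_Y(S):=1-\Big(1-(1-\eta)\frac{|S\cap Y|}{|Y|}\Big)^d.$$
Both functions are objectives. For the first this follows from property (1), and for the second from concavity. At the arguments $(s,t)$ used in $G_{Y,O}(S)$ we have $u=|S\cap Y|/|Y|$ and $s-t=\frac d{d-1}(s-u)$. Since $\frac d{d-1}\le 2$, property (3) gives
$$|S\cap O|\le\frac{|S\cap Y|}d+\frac{\eta^2|O|}2\quad\Longrightarrow\quad G_{Y,O}(S)=G_Y(S).\tag{2.5}$$

*Proof of Theorem 2.2.* Choose $0<\gamma\le\eta^2q_*/4$ so small that $\alpha$ varies by at most $\eta$ on every interval of length $4\gamma$. Let $\delta_0:=\eta^4q_*^2/8$. Since
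$$\frac{\alpha(q)+2\eta}{1-2\eta}\le\alpha(q)+8\eta,$$
it suffices to establish hardness with the constant on the left.

**Case 1: $q\le1/2$.** Let $d=1/q$, and let $O$ be the random base of $\mathcal M'$ obtained from $x$ by Theorem 1.1. We take
$$f=G_{X,O},\qquad f_0=G_X,\qquad V=1-2\eta.$$
The set $O$ is independent in $\mathcal M$, and $f(O)\ge V$.

Every $S\in\mathcal I$ has $|S\cap X|/|X|\le q+\gamma$. The function $1-(1-u)^d$ is increasing and $d$-Lipschitz on $[0,1]$. Hence $f_0(S)\le\alpha(q)+d\gamma\le\alpha(q)+\eta$.

For any $S\subseteq N$ we have
$$x(S\cap X)\le q|S\cap X|+\gamma|X|\le q|S\cap X|+\eta^2m/4.$$
By (2.5), $f(S)\ne f_0(S)$ requires $|S\cap O|>x(S\cap X)+\eta^2m/4$. By (1.2), this has probability at most $e^{-\eta^4q^2|X|/8}\le e^{-\delta_0|X|}$.

**Case 2: $q>1/2$.** Let $r'$ be the rank function of $\mathcal M'$. By the matroid union theorem [18, Chapter 42], $\mathcal M'$ has bases $B_1,B_2$ with
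$$|B_1\cup B_2|=\min_{T\subseteq X}\big(|X\setminus T|+2r'(T)\big)\ge(1-2\gamma)|X|.$$
The inequality holds because $r'(T)\ge x(T)\ge(\frac12-\gamma)|T|$.

Let $C=B_1\cap B_2$, let $Y=B_1\triangle B_2$, and let $k=|Y|/2$. Then $|C|=m-k$ and $(1-2\gamma)|X|\le m+k\le|X|$. It follows that $k\ge q_*|X|/2$, and that $q':=m/(m+k)$ lies in $[q,q+4\gamma]$. With $\omega:=\sqrt{m/k}$ we get
$$\frac{\omega(2+\omega)}{(1+\omega)^2}=\alpha(q')\le\alpha(q)+\eta.$$

Apply Theorem 1.1 to the point $\frac12(\mathbf 1_{B_1}+\mathbf 1_{B_2})$. This gives a random base $C\cup O$ of $\mathcal M'$, where $O\subset Y$ has size $k$ and contains each element of $Y$ with probability $1/2$. Using $d=2$, define
$$f(S)=|S\cap C|+(1+\omega)k\,G_{Y,O}(S),\qquad f_0(S)=|S\cap C|+(1+\omega)k\,G_Y(S).$$
Then $f(C\cup O)\ge V:=(1-2\eta)(m+\omega k)$.

Let $S\in\mathcal I$ and put $u=|S\cap Y|/(2k)$. We have $|S\cap C|\le m+\gamma|X|-2ku$ and $G_Y(S)\le2u-u^2$. Therefore
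$$\begin{aligned}f_0(S)&\le m+\gamma|X|+k\big(2\omega u-(1+\omega)u^2\big)\\&\le m+\frac{k\omega^2}{1+\omega}+\gamma|X|\\&=\alpha(q')(m+\omega k)+\gamma|X|,\end{aligned}$$
where the last line uses $m=k\omega^2$. Since $|X|\le2m$ and $2\gamma\le\eta$, this is at most $(\alpha(q)+2\eta)(m+\omega k)$.

Finally, (2.5) and (1.2) give $\mathbb P[f(S)\ne f_0(S)]\le e^{-\eta^4k/4}\le e^{-\delta_0|X|}$ for every $S\subseteq N$. $\square$

## 3 An optimal algorithm for every matroid

### 3.1 The algorithm

For an independent set $I\subseteq Z_p$, let $\mathcal M_I$ be the matroid on $N\setminus Z_p$ in which $S$ is independent if $S\cup I\in\mathcal I$.

> **Algorithm 3.1.** Compute $Z_p$. For each independent set $I\subseteq Z_p$, do the following.
>
> - Apply Theorem 2.1 to $\mathcal M_I$ and the objective $S\mapsto f(S\cup I)$.
> - Round the resulting point to a set $S_I$ using Theorem 1.1.
>
> Return the best of the sets $S_I\cup I$. If $Z_p=N$, take $S_I=\emptyset$.

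From now on, $x$ denotes the point of minimum Euclidean norm in the base polytope of $\mathcal M$. The following description of the cores is due to Fujishige [9]. We recall the short proof.

**Lemma 3.1.** *For every $q>0$, we have $Z_q=\{i:x_i<q\}$ and $x(Z_q)=r(Z_q)$. Moreover, $0<x_i\le1$ for all $i$.*

*Proof.* Call $S$ *tight* if $x(S)=r(S)$. The sets $\emptyset$ and $N$ are tight, and by submodularity tight sets are closed under union and intersection.

If $x_i<x_j$, then some tight set $T_{ij}$ contains $i$ but not $j$. Otherwise we could move a little mass from $j$ to $i$ and lower the norm. Hence $Z:=\{i:x_i<q\}=\bigcup_{i\in Z}\bigcap_{j\notin Z}T_{ij}$ is tight. For every $S$,
$$r(S)-q|S|\ge\sum_{i\in S}(x_i-q)\ge\sum_{i\in Z}(x_i-q)=r(Z)-q|Z|,$$
and the second inequality is strict unless $S\supseteq Z$. Thus $Z=Z_q$.

Taking $q$ small shows that $\{i:x_i=0\}$ has rank zero. As there are no loops, this set is empty. $\square$

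*Proof of Theorem 1.2(1).* Let $I\subseteq Z_p$ be independent and let $S\subseteq N\setminus Z_p$. By submodularity and Lemma 3.1,
$$r(S\cup I)-r(I)\ge r(S\cup Z_p)-r(Z_p)\ge x(S)\ge p|S|.$$
So $\mathcal M_I$ has density at least $p$, and Theorem 2.1 applies.

Let $O$ be an optimal independent set and take $I=O\cap Z_p$. Then $O\setminus Z_p$ is independent in $\mathcal M_I$. Hence $\mathbb E[f(S_I\cup I)]\ge(\alpha(p)-\varepsilon)\mathrm{OPT}$, and the returned set is at least as good.

The core is found by submodular function minimization [18]. Its independent subsets can be listed by depth-first search, with $O(n)$ independence queries for each. $\square$

### 3.2 Optimality

We prove Theorem 1.2(2) in three steps.

1. We bound $\ln\beta_p$ by a sum over the elements of $Z_p$.
2. We treat the case where elements with very small $x_i$ contribute a constant fraction of this sum.
3. In the remaining case, we find a large set on which $x$ is nearly constant and apply Theorem 2.2.

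Define
$$w_i:=\ln(1/x_i),\qquad H_q:=\sum_{i\in Z_q}x_iw_i,\qquad h(q):=H_q+r(Z_q)=\sum_{i\in Z_q}x_i(1+w_i).$$
Each term of the last sum lies in $(0,1]$.

**Lemma 3.2.** *Every independent set $I\subseteq Z_q$ satisfies $w(I)\le H_q$. Moreover, $\ln\beta_q\le h(q)$.*

*Proof.* For $t\ge0$, the set $A_t=\{i\in Z_q:w_i>t\}$ is a core, so $|I\cap A_t|\le r(A_t)=x(A_t)$. Integrating over $t\geq 0$ gives $w(I)\le H_q$.

Equivalently, $\prod_{i\in I}x_i\ge e^{-H_q}$. Summing over all independent sets $I\subseteq Z_q$ gives
$$\beta_q\,e^{-H_q}\le\prod_{i\in Z_q}(1+x_i)\le e^{x(Z_q)}=e^{r(Z_q)}.\qquad\square$$

The small coordinates of $x$ may be spread over many scales, none of which carries much of $h(q)$. The weights $w_i$ allow us to use all these scales in one instance.

**Lemma 3.3.** *Let $\eta\in(0,1/4]$ and $0<q\le\eta^4/16$, and suppose that $Z_q\ne\emptyset$. Then $\mathcal M$ is $\big(1-1/e+2\eta,\ e^{-\eta h(q)/8}\big)$-hard.*

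*Proof.* Write $Z=Z_q$ and $H=H_q$. We have $w_i\ge1$ on $Z$, so $H\ge h(q)/2>0$.

Let $O\subseteq Z$ be obtained by applying Theorem 1.1 to the restriction of $x$ to $Z$. Then $\mathbb E[w(O)]=H$, while $w(O)\le H$ by Lemma 3.2. Hence $w(O)=H$ always.

Define a function $\psi$ on $[0,1]$ by
$$\psi(s)=\begin{cases}e^{-s}&\text{if }s\le\eta,\\ e^{-\eta}(1+\eta-s)&\text{if }s\ge\eta.\end{cases}$$
It is positive, decreasing, convex and continuously differentiable, and $\psi(s)\le e^{-s}$. For $S\subseteq N$, put $s=w(S\cap O)/H$ and $t=w(S\cap(Z\setminus O))/H$. Define
$$f(S)=\min\{1-\eta,\ 1-\psi(s)e^{-t}\},\qquad f_0(S)=\min\{1-\eta,\ 1-e^{-w(S\cap Z)/H}\}.$$
The partial derivatives of $1-\psi(s)e^{-t}$ are non-negative and non-increasing in both variables. Truncation at a constant preserves monotone submodularity. Thus $f$ is an objective, and so is $f_0$.

We have $f(O)=1-\eta=:V$. By Lemma 3.2, every $S\in\mathcal I$ satisfies $f_0(S)\le1-1/e\le(1-1/e+2\eta)V$.

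Now fix any $S\subseteq N$. If $w(S\cap Z)\ge H/\eta$, then $\psi(s)e^{-t}\le e^{-1/\eta}\le\eta$, and both functions equal $1-\eta$.

Otherwise $|S\cap Z|\le H/\eta$, and the two functions agree unless $w(S\cap O)>\eta H$. We apply Markov's inequality and (1.1) with $\theta_i=e^{w_i/2}=x_i^{-1/2}$:
$$\mathbb P[w(S\cap O)>\eta H]\le e^{-\eta H/2}\prod_{i\in S\cap Z}(1+\sqrt{x_i})\le\exp\Big(-\frac{\eta H}2+\frac{\eta^2}4\cdot\frac H\eta\Big)=e^{-\eta H/4}.$$
This is at most $e^{-\eta h(q)/8}$. $\square$

*Proof of Theorem 1.2(2).* Let $\eta=\varepsilon/16$ and $q_*=\eta^4/16$, and take $\gamma$ and $\delta_0$ from Theorem 2.2. Put
$$J=\lceil1/\gamma\rceil,\qquad\delta=(\gamma/2)^J\min\{\eta/8,\ \delta_0/2\}.$$
These constants depend only on $\varepsilon$.

If $Z_p=\emptyset$, then $\beta_p=1$ and there is nothing to prove. So assume that $h(p)>0$. We claim that
$$\mathcal M\text{ is }\big(\alpha(p)+\varepsilon/2,\ e^{-\delta h(p)}\big)\text{-hard}.\tag{3.1}$$

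Let $q_0=\min\{p,q_*\}$, and let $q_j=q_0+j(p-q_0)/J$ for $0\le j\le J$. Let $j$ be the smallest index such that
$$h(q_j)\ge(\gamma/2)^{J-j}h(p).$$
Such an index exists, since $j=J$ qualifies.

**Case 1: $j=0$.** Then $h(q_0)\ge(\gamma/2)^Jh(p)>0$. Lemma 3.3 with $q=q_0$ gives (3.1).

**Case 2: $j\ge1$.** By minimality, $h(q_{j-1})<(\gamma/2)h(q_j)$. Let $Z^-=Z_{q_{j-1}}$, $Z^+=Z_{q_j}$ and $X=Z^+\setminus Z^-$. Each element contributes at most one to $h$, so
$$|X|\ge h(q_j)-h(q_{j-1})\ge\tfrac12h(q_j)\ge\tfrac12(\gamma/2)^Jh(p).\tag{3.2}$$
In particular $X\ne\emptyset$, which forces $q_0<p$ and hence $q_0=q_*$. We also obtain
$$r(Z^-)\le h(q_{j-1})\le\gamma|X|.$$

Let $\mathcal M'$ be obtained from $\mathcal M$ by restricting to $Z^+$ and contracting $Z^-$. Its independent sets are independent in $\mathcal M$. By Lemma 3.1, its rank function satisfies
$$r'(T)=r(T\cup Z^-)-r(Z^-)\ge x(T)\qquad\text{for }T\subseteq X,$$
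with equality for $T=X$. So the restriction of $x$ to $X$ lies in the base polytope of $\mathcal M'$.

Write $m=x(X)=q|X|$. We check the three conditions of Theorem 2.2.

- We have $q_*\le q<p\le\alpha(p)\le1-\varepsilon\le1-q_*$.
- The number $q$ and all coordinates $x_i$ with $i\in X$ lie in $[q_{j-1},q_j)$, an interval of length at most $\gamma$.
- We have $r(X)\le r(Z^+)=m+r(Z^-)\le m+\gamma|X|$.

Theorem 2.2 and (3.2) now give (3.1).

By Lemma 3.2, $e^{-\delta h(p)}\le\beta_p^{-\delta}$. Lemma 2.2 and (3.1) thus show that an algorithm with $Q$ queries and ratio $\alpha(p)+\varepsilon$ satisfies $(Q+1)\beta_p^{-\delta}\ge\varepsilon/2$. This is the required bound. $\square$

## 4 Applications to classes of matroids

### 4.1 Proof of Theorem 1.3

Write $p^*=p^*(\mathcal C)$. If $p^*=0$, we use the algorithm of [4]. Otherwise, choose a rational $p\in(0,p^*)$ with $\alpha(p)\ge\alpha(p^*)-\varepsilon/2$. Since $\beta_p$ is non-decreasing in $p$, it is polynomially bounded on $\mathcal C$. Algorithm 3.1 with accuracy $\varepsilon/2$ then has the claimed ratio and running time.

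For the lower bound, we may assume that $\alpha(p^*)+\varepsilon\le1$. Choose $p\in(p^*,1)$ with $\alpha(p)\le\alpha(p^*)+\varepsilon/2$. Suppose that ratio $\alpha(p^*)+\varepsilon$ were achievable with polynomially many queries. Then Theorem 1.2(2), applied with $\varepsilon/2$, would bound $\beta_p$ by a polynomial on $\mathcal C$. This contradicts $p>p^*$. $\square$

### 4.2 Uniform matroids, partition matroids and graphic matroids

We call $\alpha(p^*(\mathcal C))$ the *threshold* of $\mathcal C$. For many classes it can be computed by counting elements.

**Proposition 4.1.** *Let $p\in(0,1)$. Suppose that every matroid in $\mathcal C$ has density at least $p$, and that $\mathcal C$ contains a sequence with $n\to\infty$ and $r(N)/n\to p$. Then the threshold of $\mathcal C$ is $\alpha(p)$. Along this sequence, any larger constant ratio requires $2^{\Omega(n)}$ value queries.*

*Proof.* On $\mathcal C$ we have $Z_p=\emptyset$, so $\beta_p=1$ and $x_i\ge p$ for all $i$. For fixed $q\in(p,1)$, the members of the sequence satisfy
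$$(q-p)\,|N\setminus Z_q|\le x(N)-pn=o(n).$$
Hence $\beta_q\ge2^{r(Z_q)}\ge2^{p|Z_q|}=2^{\Omega(n)}$. Both claims now follow from Theorem 1.2, with $q$ close to $p$. $\square$

**Corollary 4.1.** *Fix $p\in(0,1)$ and an integer $g\ge2$. In the value oracle model, the following classes have the stated thresholds.*

| Class | Threshold |
|---|---|
| Uniform matroids $U_n^k$ with $k=\lceil pn\rceil$ | $\alpha(p)$ |
| Partition matroids with $d_j\ge p\lvert D_j\rvert$ for all $j$ | $\alpha(p)$ |
| Matroids with pairwise disjoint circuits and girth at least $g$ | $1-(1+\sqrt{g-1})^{-2}$ |
| Graphic matroids of simple cactus graphs | $2\sqrt2-2$ |
| Graphic matroids of simple triangle-free planar graphs | $3/4$ |
| Graphic matroids of simple planar graphs | $19/27$ |

*Proof.* The densities are at least $p$, $p$, $1-1/g$, $2/3$, $1/2$ and $1/3$, respectively. This follows from Examples 1.1 and 1.2 and from Euler's formula.

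For the sequences in Proposition 4.1, take uniform matroids in the first two rows. In the remaining rows, take direct sums of $g$-element circuits, chains of triangles, the graphs $K_{2,t}$, and planar triangulations. $\square$

Table 1 compares the threshold for disjoint circuits with the earlier constants.

| $g$ | 2 | 3 | 4 | 5 | 6 | 10 |
|---|---|---|---|---|---|---|
| Ratio of [7] | 0.750 | 0.808 | 0.843 | 0.866 | 0.884 | 0.923 |
| Threshold | 0.750 | 0.828 | 0.866 | 0.889 | 0.905 | 0.938 |
| Optimal balancedness [20] | 0.750 | 0.852 | 0.895 | 0.918 | 0.933 | 0.961 |

*Table 1: Matroids with pairwise disjoint circuits and girth $g$.*

*Remark.* Coverage functions admit ratio $\rho(p)$ under the constraint $k=pn$, even when they are given by a value oracle [8, Theorem 1.2]. By the first row of Corollary 4.1, they are therefore strictly easier than general objectives for every $p<1/2$ such that $1/p$ is not an integer. Such a separation was proved in [8] for $p=1/2$.

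### 4.3 Intersections of matroids

For several matroids, Theorem 1.1 no longer applies and CR schemes take its place. We use two facts from [6]. First, monotone $c_j$-balanced schemes for the individual matroids combine into a monotone $\prod_jc_j$-balanced scheme for their intersection. Second, a monotone $c$-balanced scheme turns $y$ into a feasible set of expected value at least $cF(y)$.

**Corollary 4.2.** *Fix a rational $p\in(0,1)$, integers $k,\ell\ge1$ and $\varepsilon>0$. Consider intersections of $\ell$ partition matroids in which every block has capacity $d_j\ge\max\{k,\,p|D_j|\}$. Ratio*
$$\alpha(p)-\frac{\ell}{\sqrt{2\pi k}}-\varepsilon$$
*is achievable in randomized polynomial time. Ratio $\alpha(p)+\varepsilon$ is not achievable with polynomially many value queries.*

*Proof.* The monotone scheme of [20], [12] can be implemented in polynomial time [12]. On a block of capacity $d\ge k$, its balancedness is at least
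$$1-e^{-d}d^d/d!\ \ge\ 1-1/\sqrt{2\pi k},$$
by Stirling's inequality. Applying the combined scheme to the point given by Theorem 2.1 proves the first claim. For the second, take $\ell$ copies of the same uniform matroid and use Corollary 4.1. $\square$

## 5 Conclusion and outlook

For monotone objectives given by a value oracle, the numbers $\beta_p$ describe the trade-off between ratio and cost on every matroid, up to a polynomial in the cost and an arbitrarily small change in the ratio. One algorithm attains this trade-off on all matroids. It searches a core exhaustively and solves a continuous relaxation on the remaining elements.

We have not optimized the exponent $\delta$ in Theorem 1.2, and our argument makes it exponentially small in a power of $1/\varepsilon$. It would be interesting to know whether it can be polynomial in $\varepsilon$. Our lower bounds concern value queries, and the thresholds for explicit families such as coverage functions can be larger. Finally, Corollary 4.2 is sharp only as the capacities grow, and it leaves open the exact thresholds for intersections with small capacities.
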